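# On the Number of Identifiable Components in Latent Models for Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sum of first-order autoregressive processes, or of exponential spatial models, is determined by its covariance function however many components it has. We determine how many components can be identified from a finite sample. For a Gaussian field observed at $N$ points of a $d$-dimensional grid, the answer is asymptotically $(\log N)^2/(4\pi^2 d)$. Every model is statistically indistinguishable from one with about this many components, while every order slightly below it can be detected for suitable parameter values. The number doubles for time series when negative autoregressive coefficients are allowed. We then study inference with no bound on the number of components. The minimax estimation loss is of order $(\log N)^2$, and the minimax cumulative prediction regret is asymptotically $(\log N)^3/(12\pi^2 d)$. Finally, we show that moment methods need asymptotically at least twice as many moments as there are identifiable components, which is more than the wavelet variance of a time series provides.

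## 1. Introduction

A parametric model is identifiable when different parameter values give different distributions. This property underlies the consistency of extremum estimators, but it is a statement about an infinite sample. If two models are close in total variation on the sample actually observed, no procedure can tell them apart.

The distinction matters for *latent* models, which are sums of independent unobserved processes. Sums of first-order autoregressive (AR(1)) processes describe the errors of inertial sensors and the aggregation of economic series (Granger, 1980). Sums of exponential models are common nested models in geostatistics. In these applications the number of components is unknown, and each component is usually given an interpretation.

Guerrier and Molinari (2016) studied the injectivity of the covariance function of these models for an arbitrary finite number $K$ of components. They discussed its consequences for the Maximum Likelihood Estimator (MLE), the Generalized Method of Moments (GMM) and the Generalized Method of Wavelet Moments (GMWM). Their analysis, like later work on the GMWM (Xu et al., 2019; Guerrier et al., 2022), keeps the model fixed as the sample grows. It therefore does not say which values of $K$ a given sample can support. Numerical experience suggests that these values are small: Sørbye et al. (2019) closely reproduce fractional Gaussian noise with three or four AR(1) processes.

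The closest theoretical work concerns independent data. Polyanskiy and Wu (2020) call the number of components needed to imitate every member of a mixture class its *statistical degree*. They show that it has order $\log N$ for Gaussian location mixtures with subgaussian mixing law. Resolution limits for exponential decays at a given noise level go back to Ostrowsky et al. (1981). For dependent data, polylogarithmic complexity appears in bounds on the numerical rank of Hankel matrices (Beckermann and Townsend, 2017) and in methods for predicting linear systems (Hazan et al., 2017; Rashidinejad et al., 2020). To our knowledge, the statistical degree and the minimax rates of the latent models above have not been determined.

This paper finds the statistical degree and the prediction regret with their exact constants, and the estimation loss up to a constant factor. The proofs use Blaschke products with zeros spaced as in classical rational approximation and optimal quadrature (Newman, 1964; Ganelius, 1976; Andersson, 1980). That device is not ours. We adapt it to approximate all spectral densities of the class in relative error, and to build quadratic statistics that attain the same limit.

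Section 2 gives the number of identifiable components. Section 3 develops the consequences for estimation and prediction, and Section 4 concludes. All proofs are in Appendix A.

## 2. Resolution of Covariance Models

We observe a process $(X_s)$ on the grid $\{1,\dots,n\}^d$, with $d$ fixed, and write
$$N=n^d,\qquad L=\log n.$$
With $|h|$ the Euclidean length of a lag, the basic processes are the following.

- **(T)** *AR(1) process* ($d=1$), with covariance $\sigma^2\rho^{|h|}$ and $\rho\in(-1,1)$.
- **(S1)** *Exponential model*, with covariance $\sigma^2e^{-|h|/\phi}=\sigma^2\rho^{|h|}$ and $\rho\in[0,1)$.
- **(S2)** *Gaussian model*, with covariance $\sigma^2e^{-|h|^2/\phi^2}$.

The value $\rho=0$ gives white noise. Two conditions hold throughout.

**(C1)** The components are independent.

**(C2)** The components are normally distributed with mean zero.

We consider three classes.

- **Model 1:** sums of (T) processes.
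- **Model 2:** sums of (S1) processes. For $d=1$ these are sums of AR(1) processes with nonnegative coefficients.
- **Model 3:** sums of (S2) processes.

In Models 1 and 2 the covariance is $\int\rho^{|h|}\mu(d\rho)$, where $\mu=\sum_k\sigma_k^2\delta_{\rho_k}$. We allow $\mu$ to be any nonzero finite positive measure, so that infinite sums and continuous mixtures are included. The *order* of $\mu$ is the number of points in its support, and $|\mu|$ is its mass. The sample has covariance matrix $\Sigma_\mu$ and law $P_\mu$. Define
$$
\kappa_n=\frac{(\log N)^2}{2\pi^2}\quad\text{for Model 1},\qquad
\kappa_n=\frac{(\log N)^2}{4\pi^2d}=\frac{dL^2}{4\pi^2}\quad\text{for Model 2}.
$$

**Theorem 2.1.** *Consider Model 1 or Model 2. There is a constant $C$, depending only on $d$, such that the following hold for all large $n$.*

*(i) For every $\mu$ there is a $\mu'$ of order at most $\kappa_n+CL\log L$ such that $\mathrm{TV}(P_\mu,P_{\mu'})\le 1/L$.*

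*(ii) For every integer $1\le K\le\kappa_n-CL\log L$ there are a $\mu$ of order $K$ and an event $\mathcal A$ such that*
$$P_\mu(\mathcal A)\ge1-1/L,\qquad P_{\mu'}(\mathcal A)\le1/L\quad\text{for every }\mu'\text{ of order less than }K.$$

The proof is in Appendices A.2 and A.3. Neither part restricts the variances, the separation between components or their distance from a unit root. The theorem can also be read as a sample size requirement.

**Corollary 2.1.** *Let $N_K$ be the smallest sample size at which some model of order $K$ is at total variation distance at least $1/2$ from all models of lower order. As $K\to\infty$,*
$$\log N_K=\pi\sqrt{2K}+O(\log K)\ \text{ for Model 1},\qquad \log N_K=2\pi\sqrt{dK}+O(\log K)\ \text{ for Model 2}.$$

**Remark 2.1.** Suppose that an order estimate $\hat K$ exceeds the true order with probability at most $\alpha$ under every model. By part (i), it exceeds $\kappa_n+CL\log L$ with probability at most $\alpha+1/L$, even when the true order is infinite. Part (i) also remains true if the same independent process is added to both models, for example a random walk, a drift or quantization noise.

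**Remark 2.2.** The constant has a simple interpretation. A component with correlation length $1/z$ is replicated about $(nz)^d$ times in the sample, so it is measured with relative accuracy $(nz)^{-d/2}$. Separating $D$ components per unit of $\log z$ requires accuracy $e^{-\pi^2D}$. Equating the two and integrating $D$ over $-L\le\log z\le0$ gives $dL^2/(4\pi^2)$.

Exponential and Gaussian components are covered by a single injectivity theorem in Guerrier and Molinari (2016). In finite samples they behave very differently.

**Theorem 2.2.** *For every $n\ge3$ and $\varepsilon\in(0,1)$, some member of Model 3 is at total variation distance at least $1-\varepsilon$ from every member with fewer than $n/2$ components.*

This theorem and Corollary 2.1 are proved in Appendix A.4.

## 3. Extremum Estimators for Latent Models of Unrestricted Order

Theorem 2.1 shows that the individual components cannot be recovered in general. The law of the process can nevertheless be learned at a nearly parametric rate. This section concerns Models 1 and 2.

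### 3.1. Likelihood-Based Estimation and Prediction

Fix $b\ge1$ and let
$$\Theta_n=\{\mu:\ n^{-b}\le|\mu|\le n^b,\ \ |\rho|\le1-n^{-b}\text{ on the support of }\mu\}.$$
The order is unrestricted, and for $b>1$ correlation lengths may far exceed the size of the grid. We measure estimation error by the Bhattacharyya divergence between the laws of the whole sample,
$$\ell(\mu,\mu')=-\log\int\sqrt{dP_\mu\,dP_{\mu'}}.$$
In a regular model with $p$ parameters, the loss of the MLE is of order $p$.

**Theorem 3.1.** *There are constants $c,C>0$, depending only on $d$ and $b$, and finite sets $\mathcal N_n\subset\Theta_n$, such that the MLE $\hat\mu$ over $\mathcal N_n$ satisfies*
$$\sup_{\mu\in\Theta_n}P_\mu\{\ell(\mu,\hat\mu)>CL^2\}\to0.$$
*For large $n$, every estimator $\tilde\mu$ satisfies $\sup_{\mu\in\Theta_n}P_\mu\{\ell(\mu,\tilde\mu)>cL^2\}\ge1/2$.*

For prediction we also obtain the constant. A law $G$ on $\mathbb R^N$ amounts to a sequence of one-step predictive distributions. The Kullback–Leibler divergence $\mathrm{KL}(P_\mu\|G)$ is its expected cumulative logarithmic loss in excess of that of a forecaster who knows $\mu$.

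**Theorem 3.2.** *As $n\to\infty$,*
$$\inf_G\sup_{\mu\in\Theta_n}\mathrm{KL}(P_\mu\|G)=\tfrac13\,\kappa_n\log N+O(L^{5/2}).$$

The leading term is $(\log N)^3/(6\pi^2)$ for Model 1 and $(\log N)^3/(12\pi^2d)$ for Model 2, whatever the value of $b$. It replaces the parametric cost $(p/2)\log N$ of Rissanen (1984). The two theorems are proved in Appendices A.5 and A.6.

### 3.2. GMM and GMWM Estimators

A second-order moment estimator compares $m$ quadratic forms of the data with their expectations under the model. It cannot separate two models for which these expectations agree.

**Theorem 3.3.** *There is a constant $C$, depending only on $d$, with the following property for large $n$. Given any $m\le2\kappa_n-CL\log L$ quadratic forms of the sample, there are two models of order $m+1$ which give the same expectation to each form and whose laws are at total variation distance at least $1-1/L$.*

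The proof is in Appendix A.7. A dimension count alone gives two models with equal moments. The theorem adds that the data distinguish them almost perfectly.

For a time series, the GMWM uses at most $\log_2N$ wavelet variances. Hence, for any wavelet filter, it confuses two sums of $O(\log N)$ AR(1) processes that a likelihood ratio test separates. Condition (C9) of Guerrier and Molinari (2016) asks that the wavelet variance determine the spectral density. At the available scales it therefore fails well within the range of identifiable orders. This does not contradict its validity for a fixed order.

### 3.3. Numerical Example

The table gives $\kappa_n$ for Model 2.

| Sample | $\kappa_n$ |
|---|---|
| Series of length $10^4$ | 2.1 |
| Series of length $10^6$ | 4.8 |
| Series of length $10^9$ | 10.9 |
| Image of $1000\times1000$ pixels | 2.4 |

The remainder in Theorem 2.1 need not be negligible at these sizes. The values illustrate the slow growth of the leading term and are not finite-sample bounds.

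## 4. Conclusion

Sums of AR(1) or exponential models are identifiable at every finite order, but $N$ observations resolve only about $\kappa_n$ components. The same quantity governs the estimation loss, the prediction regret and a necessary number of moments. We have not determined the constant in Theorem 3.1 or an upper bound matching Theorem 2.2, and all results assume normality.

## Appendix A: Proofs

Except in the proof of Theorem 2.2, $n$ is large and $c,C$ are positive constants depending only on $d$ and, where relevant, $b$.

### A.1. Preliminaries

For positive definite $\Sigma$, put $\|\Delta\|_\Sigma=\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|_F$. This norm decreases when $\Sigma$ increases. Simultaneous diagonalization and Pinsker's inequality give
$$\mathrm{TV}\{N(0,\Sigma),N(0,\Sigma')\}\le2\|\Sigma'-\Sigma\|_\Sigma.\tag{A.1}$$
Call $\Sigma$ and $\Sigma'$ *comparable* if $c\Sigma\preceq\Sigma'\preceq C\Sigma$. In that case the divergences $\mathrm{KL}$ and $\ell$, and the variance of the log-likelihood ratio, are all within constant factors of $\|\Sigma'-\Sigma\|_\Sigma^2$.

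We use four known results.

- Given a positive measure and $m$ integrable functions, some positive measure with at most $m$ atoms gives them the same integrals (Richter, 1957).
- A positive measure on a compact interval shares its moments of orders $0,\dots,2K-1$ with a positive measure having at most $K$ atoms in that interval (Gaussian quadrature).
- A nonzero polynomial $q$ of degree at most two in a Gaussian vector satisfies $P\{|q|\le\varepsilon(Eq^2)^{1/2}\}\le C\sqrt\varepsilon$, with $C$ absolute (Carbery and Wright, 2001).
- The function $\sqrt\ell$ is a metric on nondegenerate centred Gaussian laws (Sra, 2016).

Write $\rho=e^{-\lambda}$, and let $\Sigma_\lambda$ be the covariance matrix of one unit-variance component. Its spectral representation is
$$e^{-\lambda|h|}=c_d\,\lambda\int_{\mathbb R^d}e^{ih\cdot\xi}\,\psi_{|\xi|}(\lambda)\,d\xi,\qquad\psi_r(\lambda)=(\lambda^2+r^2)^{-(d+1)/2}.\tag{A.2}$$
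It follows that
$$\Sigma_\lambda\succeq c\min(\lambda,1)I.\tag{A.3}$$
For $\lambda\le1$, restrict the integral to $[-\pi,\pi]^d$. For $\lambda>1$, write $\Sigma_\lambda$ as the Schur product of the matrices with parameters $1$ and $\lambda-1$.

In Model 1, replacing $X_s$ by $(-1)^sX_s$ changes the sign of every $\rho$. We call this *reflection*.

Let $g(x)=-\log|\tanh(x/2)|$. This function is even, decreases on $(0,\infty)$, decays exponentially and has integral $\pi^2/2$. For $z,z'>0$,
$$\Big|\frac{z-z'}{z+z'}\Big|=e^{-g(\log z-\log z')}.$$

**Lemma A.1.** *Fix $a>0$, let $Y$ be large, and put $y_k=\sqrt{2k/a}$ for $1\le k\le aY^2/2$. These points are at least $1/(aY)$ apart. With $C$ depending only on $a$,*
$$\sum_kg(y-y_k)\ge\frac{a\pi^2}2y-C\log Y\quad(0\le y\le Y-\log Y),$$
$$\sum_{k\ne j}g(y_j-y_k)\le\frac{a\pi^2}2y_j+C\log Y.$$

*Proof.* The spacing follows from $y_{k+1}^2-y_k^2=2/a$. Put $H=g(1/(aY))=O(\log Y)$ and $g_H=\min(g,H)$. Then $\int(g-g_H)=O(Y^{-1}\log Y)$, and $g_H$ has total variation $2H$. The distribution functions of $\sum_k\delta_{y_k}$ and $ax\mathbf 1_{[0,Y]}(x)\,dx$ differ by at most one. Integration by parts gives
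$$\sum_kg_H(y-y_k)=\int_0^Yg(y-x)\,ax\,dx+O(\log Y).$$
Over the whole line the integral equals $a\pi^2y/2$. For $y\ge0$, the part over $x<0$ is $O(1)$. The part over $x>Y$ is nonnegative, and is $O(1)$ if $y\le Y-\log Y$. Finally, $g\ge g_H$ everywhere, with equality at $y_j-y_k$ for $k\neq j$. ∎

### A.2. Proof of Theorem 2.1(i)

We first convert relative spectral errors into matrix errors.

**Lemma A.2.** *Let $\Sigma$ have spectral density $f(\xi)=\int\psi_{|\xi|}\,d\nu$ on $\mathbb R^d$, where $\nu$ is a nonzero finite positive measure on $[1/n,\infty)$. Let $\Delta$ have spectral density $\epsilon f$, where $\epsilon$ is real, even and bounded. Then*
$$\|\Delta\|_\Sigma^2\le CN\int_{|\xi|\le1}\epsilon(\xi)^2d\xi+N\sup_{|\xi|>1}\epsilon(\xi)^2.$$

*Proof.* Let $p_1,\dots,p_N$ be an orthonormal basis, in $L^2(f\,d\xi)$, of the span of the $e^{is\cdot\xi}$ with $s$ in the grid. By Bessel's inequality,
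$$\|\Delta\|_\Sigma^2=\sum_{i,j}|\langle\epsilon p_i,p_j\rangle|^2\le\int\epsilon^2W,\qquad W=f\sum_i|p_i|^2.$$
Since $\int W=N$, it suffices to show that $W\le CN$.

Take a Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]^d$, and put $\chi_n=n^d\chi(n\,\cdot)$. Every $p$ in the span satisfies $p=p*\chi_n$. Because $\lambda\ge1/n$ on the support of $\nu$,
$$f(\xi)\le(1+n|\xi-\eta|)^{d+1}f(\eta).$$
For $p$ of norm one, the Cauchy–Schwarz inequality therefore gives
$$f(\xi)|p(\xi)|^2\le\int|\chi_n(\xi-\eta)|^2\frac{f(\xi)}{f(\eta)}\,d\eta\le CN.$$
The supremum of the left side over such $p$ is $W(\xi)$. ∎

The next lemma approximates all the functions $\psi_r$ from one space of rational functions. Its parameter $t$ is needed only for Theorem 3.2.

**Lemma A.3.** *Let $0\le t\le\frac12\log N$. There is a monic polynomial $q$ with negative roots and*
$$\deg q\le\frac d{2\pi^2}\Big(L-\frac{2t}d\Big)^2+CL\log L$$
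*with the following property. For each $r\ge0$ there is a real polynomial $p_r$, measurable in $r$ and of degree at most $\deg q$, such that*
$$|\psi_r-p_r/q|\le\epsilon_t(r)\,\psi_r\ \text{ on }[L/n,L^2],\qquad\epsilon_t(r)=\frac{Ce^t}{L^2\,(1+n\min(r,1))^{d/2}}.$$

*Proof.* Put $z_0=e^{2t/d}L^{-A}/n$, where the constant $A>0$ is chosen below. Apply Lemma A.1 with $a=d/\pi^2$ and $Y=\log(L^4/z_0)$, and define
$$z_k=z_0e^{y_k},\qquad B(z)=\prod_{k\ge1}\frac{z-z_k}{z+z_k}.$$
Since $Y\le2L$ for large $n$,
$$|B(\lambda)|\le L^C(z_0/\lambda)^{d/2}\qquad(0<\lambda\le L^2),\tag{A.4}$$
with $C$ independent of $A$. For $\lambda<z_0$ this holds simply because $|B(\lambda)|\le1$. Let
$$q(z)=\prod_{k\ge1}(z+z_k)\prod_\tau(z+\tau)^{2d},$$
where $\tau$ runs over the $O(L)$ numbers $2^i/n$ in $[1/n,N]$. Its degree satisfies the stated bound.

Suppose first that $1/n\le r\le N$. Choose $\tau\in[r/2,r]$ and put $R(z)=B(z)z^d(z+\tau)^{-2d}$. The function $\psi_r$ is analytic off the slits $\{\pm ix:x\ge r\}$ and decays at infinity. Let $\Gamma$ be the boundary of their $rL^{-3}$-neighbourhood, oriented so that Cauchy's formula holds outside that neighbourhood. Then
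$$
\psi_r(\lambda)=\frac1{2\pi i}\int_\Gamma\frac{\psi_r(z)}{R(z)}\,\frac{R(z)-R(\lambda)}{z-\lambda}\,dz+\frac{R(\lambda)}{2\pi i}\int_\Gamma\frac{\psi_r(z)}{R(z)(z-\lambda)}\,dz.\tag{A.5}
$$
As a function of $\lambda$, the first integrand belongs to the finite-dimensional space $\{p/q:\deg p\le\deg q\}$. So does its integral, whose real part we take as $p_r/q$.

On $\Gamma$ we have $|\operatorname{Re}z|\le rL^{-3}$ and $|\operatorname{Im}z|\ge r/2$. Hence each of the $O(L^2)$ factors of $1/B(z)$ has modulus at most $1+4L^{-3}$. It follows that, on $\Gamma$,
$$|1/R(z)|\le C|z|^d,\qquad|\psi_r(z)|\le L^C|z|^{-d-1},\qquad|z-\lambda|\ge c(|z|+\lambda).$$
Both integrals in (A.5) therefore converge absolutely. For $\lambda\in[L/n,L^2]$, the last term has modulus at most
$$
L^C|R(\lambda)|\int_{r/2}^\infty\frac{dx}{x(x+\lambda)}
\le L^C|B(\lambda)|\frac{\lambda^d}{(\lambda+r)^{2d+1}}
\le L^C|B(\lambda)|\Big(\frac\lambda r\Big)^{d/2}\psi_r(\lambda).
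$$
By (A.4), the relative error is at most $L^{C-Ad/2}e^t(nr)^{-d/2}$. Choose $A$ so that the exponent of $L$ is at most $-2$.

For $r<1/n$, take $p_r=p_{1/n}$, since $\psi_r/\psi_{1/n}=1+O(L^{-2})$ on the interval. For $r>N$, the constant $r^{-d-1}$ has relative error $O(L^4/N^2)$. ∎

**Lemma A.4.** *For $0\le t\le\frac12\log N$ there is a linear space $\mathcal V_t$ of symmetric matrices with*
$$\dim\mathcal V_t\le2\kappa_n(1-2t/\log N)^2+CL\log L$$
*such that every $\Sigma_\mu$ is within $e^t$ of $\mathcal V_t$ in the norm $\|\cdot\|_{\Sigma_\mu}$.*

*Proof of Lemma A.4 and Theorem 2.1(i).* By monotonicity of the norm, we may split $\mu$ into a bounded number of pieces and approximate each nonzero piece in its own norm. By reflection, Model 1 reduces to two copies of Model 2 with $d=1$. For Model 2, regard $\mu$ as a measure in $\lambda$ and split it into three pieces, each again denoted by $\mu$.

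*Short ranges, $\lambda>L^2$.* Replace the piece by white noise of the same variance. By (A.3) the error is at most $CNe^{-L^2}$. This uses one component and one dimension.

*Long ranges, $\lambda<L/n$.* Let $m=\lceil C_1L\rceil$, and replace $e^{-\lambda|h|}$ by its Taylor polynomial of degree $m-1$ in $\lambda$. For a sufficiently large constant $C_1$, the error in each matrix entry is at most
$$\int\frac{(\lambda\sqrt d\,n)^m}{m!}\,d\mu\le n\Big(\frac{e\sqrt d\,L}m\Big)^m\int\lambda\,d\mu\le n^{-d-2}\int\lambda\,d\mu.$$
By (A.3) the error in norm is $O(n^{-2})$, and the approximating matrices lie in a space of dimension $m$. Richter's theorem gives a measure with at most $m+1$ atoms in $(0,L/n)$ and the same moments of orders $0,\dots,m$. It has the same Taylor approximation and the same remainder bound.

*Intermediate ranges, $L/n\le\lambda\le L^2$.* Put $\nu(d\lambda)=c_d\lambda\,\mu(d\lambda)$, so that the spectral density is $f(\xi)=\int\psi_{|\xi|}d\nu$. Replacing $\psi_r$ by $p_r/q$ changes $f$ by at most $\epsilon_tf$. By Lemma A.2, the squared error in norm is at most
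$$Ce^{2t}L^{-4}\Big(N\int_{|\xi|\le1}(1+n|\xi|)^{-d}d\xi+1\Big)\le Ce^{2t}L^{-3}.$$
The resulting matrix depends linearly on the $\deg q+1$ numbers $\int\lambda^kq(\lambda)^{-1}d\nu$, $0\le k\le\deg q$. This proves Lemma A.4.

Now take $t=0$. Gaussian quadrature for $\nu/q$ gives a positive measure $\nu'$ on the same interval that reproduces these numbers and has at most $\lceil(\deg q+1)/2\rceil$ atoms. Its spectral density $f'$ satisfies $|f-f'|\le\epsilon_0(f+f')$, and hence $|f-f'|\le4\epsilon_0f$. The error in norm is again $O(L^{-3/2})$.

In total we have used at most $\kappa_n+CL\log L$ components. Inequality (A.1) completes the proof. ∎

### A.3. Proof of Theorem 2.1(ii)

We construct two sets of coefficients, indexed by $p\in\{1,2\}$. The set with $p=2$ is used here, and the denser set with $p=1$ is used for Section 3.

Put $z_0=L^A/n$, where $A\ge6$ is a new constant. Apply Lemma A.1 with $a=d/(p\pi^2)$ and $Y=L-(A+1)\log L$, and set
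$$z_k=z_0e^{y_k}\le1/L,\qquad\rho_k=\frac{1-z_k}{1+z_k}.$$
In Model 1, also include the points $-\rho_k$, attaching to them the same $z_k$ and $y_k$. We call all these points *nodes* and list them as $\rho_1,\dots,\rho_M$. In both models,
$$M=2\kappa_n/p+O(L\log L).$$
Define
$$b_k(w)=\frac{\rho_k-w}{1-\rho_kw},\qquad B_j=\prod_{k\ne j}b_k,\qquad\delta_j=(nz_j)^{-d/2}\ge N^{-1/2}.$$
For $\rho_k>0$ and $z=(1-w)/(1+w)$, we have $b_k(w)=(z-z_k)/(z+z_k)$. Each node of opposite sign to $\rho_j$ contributes a factor $(1-z_jz_k)/(1+z_jz_k)\ge1-2L^{-2}$ to $|B_j(\rho_j)|$. Lemma A.1 therefore gives
$$|B_j(\rho_j)|^p\ge L^{-C}e^{-dy_j/2}=L^{Ad/2-C}\delta_j,$$
with $C$ independent of $A$. Fix $A$ so large that
$$|B_j(\rho_j)|^p\ge L^{20}\delta_j\quad\text{for all }j.\tag{A.6}$$

**Lemma A.5.** *For each $j$ there is a real function $u_j$ on $(-1,1)$, with $u_j(\rho_j)\ge2^{-d-1}$, which has the following property. Let $F=c_1\Pi_1+c_2\Pi_2$, where $c_1,c_2\in[-1,1]$ and each $\Pi_i$ is a product of at most $2M$ factors $b_k$, repetitions allowed. Then there is a quadratic form $Q$ of the sample such that:*

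*(a) for every $\mu$, $\ \big|E_\mu Q-\int Fu_j^2\,d\mu\big|\le Ce^{-L^2}|\mu|$;*

*(b) if $\mu$ is supported on the nodes, with all weights at most $2$, then $\operatorname{Var}_\mu Q\le CL^4\delta_j^2$.*

*Proof.* By reflection we may assume $\rho_j>0$. Put
$$u(w)=u_j(w)=\Big(\frac{1+b_j(w)}2\Big)^d\,\frac{1+w}2,\qquad v(w)=w\,b_j(w)^dF(w)u(w).$$
On the unit circle $|b_k|=1$, so there $\bar uv=Fu^2$ and $|v|\le2|u|$.

On the disc $|w|\le1+z_0L^{-3}$ we have $|b_k'|\le8/z_0$, and hence $|b_k|\le1+8L^{-3}$. Thus $u$ and $v$ are bounded by a constant on this disc. Let $\tilde u$ and $\tilde v$ be their Taylor polynomials of degree $\lfloor n/2\rfloor$, with coefficients $\tilde u_h$ and $\tilde v_h$. Since $nz_0L^{-3}\ge L^3$, Cauchy's estimates show that they approximate $u$ and $v$ within $e^{-L^2}$ on the unit circle.

With $e_1$ the first coordinate vector, put
$$U_s=\sum_h\tilde u_hX_{s+he_1},\qquad V_s=\sum_h\tilde v_hX_{s+he_1}.$$
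Let $Q$ be the average of $U_sV_s$ over the grid points with $s_1\le n/2$.

Along the first axis, a component with parameter $\rho$ has spectral density $\mathcal P_\rho(\omega)=\sum_h\rho^{|h|}e^{ih\omega}$, which is the Poisson kernel. Therefore
$$E_\mu Q=\int\frac1{2\pi}\int_{-\pi}^\pi\overline{\tilde u(e^{i\omega})}\,\tilde v(e^{i\omega})\,\mathcal P_\rho(\omega)\,d\omega\,\mu(d\rho).$$
Poisson's formula for the analytic function $Fu^2$ gives (a).

For (b), let $f$ be the lattice spectral density on $[-\pi,\pi]^d$, and let $\gamma_{UU},\gamma_{VV},\gamma_{UV}$ be the covariance sequences of the filtered fields. The formulas of Isserlis and Parseval give
$$
\operatorname{Var}_\mu Q\le\frac CN\big(\|\gamma_{UU}\|_2\|\gamma_{VV}\|_2+\|\gamma_{UV}\|_2^2\big)\le\frac CN\int\big(|u(e^{i\xi_1})|+e^{-L^2}\big)^4f(\xi)^2\,d\xi.
$$
Periodizing (A.2) shows that each positive node contributes at most $C\min(|\xi|^{-d},N)$ to $f$. Each negative node contributes at most $C\min((\pi-|\xi|)^{-1},N)$. Because of the factor $1+w$ in $u$, the latter contribution is bounded after multiplication by $|u|^2$. Moreover $(1+b_j)/2=z/(z+z_j)$, so
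$$|u(e^{i\xi_1})|\le C\min(1,|\xi|/z_j)^d.$$
The integral is therefore at most
$$CM^2\Big(1+\int\min(1,|\xi|/z_j)^{4d}|\xi|^{-2d}d\xi\Big)\le CL^4z_j^{-d}.\qquad∎$$

*Proof of Theorem 2.1(ii).* Take $p=2$, select any $K$ nodes, and let $\mu$ put unit mass on each. For each selected $j$, let $Q_j$ be the form given by Lemma A.5 for
$$F_j=(L^{-4}-b_j^2)B_j^2.$$
This function vanishes at all other nodes. On $(-1,1)$ it is nonpositive outside $I_j=\{\rho:|b_j(\rho)|<L^{-2}\}$. In the coordinate $\log\{(1-\rho)/(1+\rho)\}$, the intervals $I_j$ have length $O(L^{-2})$ and their centres are at least $c/L$ apart. They are therefore disjoint.

By (A.6), $m_j:=\int F_ju_j^2\,d\mu\ge cL^{16}\delta_j$. Fix a grid point $s$ and let
$$\mathcal A=\{|X_s|\le L^2\}\cap\bigcap_j\{|Q_j-m_j|\le L^{-4}m_j\}.$$
Lemma A.5 and Chebyshev's inequality give $P_\mu(\mathcal A^c)\le CL^{-2}$.

Let $\mu'$ have order less than $K$. If $|\mu'|>n$, the condition on $X_s$ gives $P_{\mu'}(\mathcal A)\le L^2/\sqrt n$. Otherwise, choose a selected $j$ with $\mu'(I_j)=0$. Then
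$$E_{\mu'}Q_j\le Cne^{-L^2}\le m_j/2,$$
so $E_{\mu'}(Q_j-m_j)^2\ge m_j^2/4$. The Carbery–Wright inequality gives $P_{\mu'}(\mathcal A)\le CL^{-2}$. ∎

### A.4. Proofs of Corollary 2.1 and Theorem 2.2

*Corollary 2.1.* By Richter's theorem, every $\Sigma_\mu$ is realized by a model of order at most $N^2$. Hence $N_K\to\infty$. For large $n$, Theorem 2.1 shows that the required model exists if $K\le\kappa_n-CL\log L$ and does not exist if $K>\kappa_n+CL\log L$. Solving for $\log N$ gives the result. ∎

*Theorem 2.2.* Here $\asymp$ allows constants depending on $n$ and $\varepsilon$. For $0\le k<n$, let $v_k$ be the variance of the $k$th difference of the field along the first axis. A unit component with $x=\phi^{-2}$ contributes $E(2\sin(Z/2))^{2k}$, where $Z\sim N(0,2x)$. By continuity and the limits at zero and infinity, this is $\asymp\min(x,1)^k$.

Take components with $x_i=D^{2i-2n}$ and $\sigma_i^2=D^{-i^2}$ for $0\le i<n$, where $D\ge2$. Then
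$$v_k\asymp\sum_iD^{k^2-2nk-(i-k)^2}\asymp D^{k^2-2nk}.$$
Suppose a model with fewer than $n/2$ components is at distance less than $1-\varepsilon$. Each difference is an observable centred normal variable, so its variances satisfy $v_k'\asymp v_k$. One of its components is the largest contributor to $v_k'$ for three distinct values of $k$. At these values, $(k^2-2nk)\log D$ equals an affine function of $k$ up to $O(1)$. Taking the second divided difference gives $\log D=O(1)$, which is false for large $D$. ∎

### A.5. Proof of Theorem 3.1

**Lemma A.6.** *The set $\Theta_n$ can be partitioned into at most $e^{CL\log L}$ cells, within each of which all covariance matrices are comparable.*

*Proof.* For each sign of $\rho$, divide the range of $\lambda=-\log|\rho|$ into $(1,\infty]$ and $O(L)$ dyadic intervals covering $[n^{-b},1]$. Unit components in the same block are comparable. For dyadic blocks this follows from (A.2), and for $(1,\infty]$ from (A.3) and bounded row sums.

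For each block, record either that its mass is below $n^{-3b-d}$ or the integer part of the base-two logarithm of its mass. There are at most $(CL)^{CL}$ records, and these define the cells. The blocks of small mass contribute at most $CLn^{-3b}I$. This is negligible, since every $\mu\in\Theta_n$ has $\Sigma_\mu\succeq cn^{-2b}I$. ∎

Equip each cell with the norm $\|\cdot\|_\Sigma$ of one of its members. The cell then has diameter at most $C\sqrt N$, and by Lemma A.4 it lies within $Ce^t$ of $\mathcal V_t$.

*Upper bound.* We use the local entropy argument of Le Cam (1973) and Birgé (1983). Let $\mathcal N_n$ be the union of maximal $L$-separated subsets of the cells.

Fix $\mu$ and $R\ge L^2$. Since $\sqrt\ell$ is a metric, the members $\mu'$ of one cell with $\ell(\mu,\mu')\le R$ form a set of diameter at most $C\sqrt R$. A volume comparison in $\mathcal V_0$ gives
$$\#\{\mu'\in\mathcal N_n:\ell(\mu,\mu')\le R\}\le e^{CL\log L}(C\sqrt R/L)^{CL^2}.$$

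Some $\mu_1\in\mathcal N_n$ lies in the cell of $\mu$, within distance $L$ of it. By Chebyshev's inequality, $dP_{\mu_1}/dP_\mu\ge e^{-C_2L^2}$ with probability $1-O(L^{-2})$, for a suitable constant $C_2$. On that event $\hat\mu$ satisfies the same inequality. For each $\mu'$, Markov's inequality gives
$$P_\mu\{dP_{\mu'}/dP_\mu\ge e^{-C_2L^2}\}\le e^{C_2L^2/2-\ell(\mu,\mu')}.$$
Summing over the shells $2^iHL^2<\ell\le2^{i+1}HL^2$, we obtain
$$P_\mu\{\ell(\mu,\hat\mu)>HL^2\}\le CL^{-2}+\sum_{i\ge0}\exp\big[L^2\{C+C\log(2^iH)-2^iH\}\big].$$
For a large constant $H$, this tends to zero uniformly in $\mu$.

*Lower bound.* Use the nodes of Appendix A.3 with $p=1$. For $x\in\mathbb R^M$, let $S(x)$ be the linear combination of their unit covariance matrices with coefficients $x_k$. Put $S_1=S(1,\dots,1)$. All weight vectors in $[1/2,3/2]^M$ give members of $\Theta_n$.

Choose $j$ with $|x_j|=\|x\|_\infty$, and let $Q=X^\top A_jX$, with $A_j$ symmetric, be the form in Lemma A.5 for $F=B_j$. By that lemma and (A.6),
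$$cL^{20}\delta_j\|x\|_\infty\le|\operatorname{tr}A_jS(x)|\le(\operatorname{Var}_{S_1}Q)^{1/2}\|S(x)\|_{S_1}\le CL^2\delta_j\|S(x)\|_{S_1}.$$
Thus $x\mapsto\|S(x)\|_{S_1}$ is a Euclidean norm. For fixed $\eta\le1$, its ball of radius $\eta\sqrt M$ lies in $[-1/2,1/2]^M$.

This ball contains $2^M$ points at mutual distance at least $\eta\sqrt M/2$. The corresponding matrices $S_1+S(x)$ are comparable, with pairwise $\mathrm{KL}\le C\eta^2M$ and $\ell\ge c\eta^2M$. For a small constant $\eta$, Fano's inequality shows that any rule for choosing among them has maximal error probability at least $1/2$. The result follows because $\sqrt\ell$ is a metric and $M\ge cL^2$. ∎

### A.6. Proof of Theorem 3.2

We bound the regret above by a covering number and below by a mutual information, as in Yang and Barron (1999).

*Upper bound.* Put $h=\sqrt L$, and let $C_3$ be a large constant. By Lemma A.4 and a volume comparison, any subset of a cell with diameter at most $C_3e^{t+h}$ splits into at most $(Ce^h)^{\dim\mathcal V_t}$ sets of diameter at most $C_3e^t$.

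Apply this successively, with $t$ running downwards through the multiples of $h$ in $[0,\frac12\log N)$. We obtain a partition of $\Theta_n$ into pieces of diameter at most $C_3$. The logarithm of their number is at most
$$
\begin{aligned}
CL\log L+(h+C)\sum_t\dim\mathcal V_t
&\le\int_0^{\frac12\log N}2\kappa_n\Big(1-\frac{2t}{\log N}\Big)^2dt+O(L^{5/2})\\
&=\tfrac13\kappa_n\log N+O(L^{5/2}).
\end{aligned}
$$
Within each piece $\mathrm{KL}\le C$. Taking $G$ to be the uniform mixture of one law from each piece proves the upper bound.

*Lower bound.* Use the nodes with $p=1$, and give them independent weights $x_k$, uniform on $[1/2,3/2]$. The minimax regret is at least the mutual information $I(x;X)$.

Let $Q_j$ be the form in Lemma A.5 for $F_j=\prod_{k<j}b_k$, and define the matrix
$$T_{jk}=\frac{F_j(\rho_k)u_j(\rho_k)^2}{L^3\delta_j}.$$
Then $Q_j/(L^3\delta_j)$ estimates $(Tx)_j$ with mean squared error at most one. Since $x$ has differential entropy zero, the Gaussian maximum entropy bound gives
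$$I(x;X)\ge\log|\det T|-\tfrac M2\log(2\pi e).$$

The matrix $T$ is triangular. The symmetry $|b_k(\rho_j)|=|b_j(\rho_k)|$ and (A.6) give
$$\prod_j|F_j(\rho_j)|=\prod_j|B_j(\rho_j)|^{1/2}\ge\prod_j\delta_j^{1/2}.$$
Consequently,
$$I(x;X)\ge-\frac12\sum_j\log\delta_j-O(L^2\log L)\ge\frac d4\sum_jy_j-O(L^2\log L).$$
Over the nodes of one sign, $\sum_jy_j=aY^3/3+O(Y)$, where $a=d/\pi^2$ and $Y=L-O(\log L)$. The bound is therefore $d^2L^3/(12\pi^2)-O(L^2\log L)$ in Model 2, and twice this with $d=1$ in Model 1. In both cases the leading term is $\frac13\kappa_n\log N$. ∎

### A.7. Proof of Theorem 3.3

Select $m+1$ of the nodes with $p=1$. The expectations of the $m$ given forms are linear in the weights of these nodes. Hence they all vanish on some vector $x\in\mathbb R^{m+1}$ with $\|x\|_\infty=|x_j|=1$ for some $j$. The two models with weights $1+x_k/2$ and $1-x_k/2$ give the same expectation to every form.

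Let $Q$ be the form in Lemma A.5 for $F=B_j$. By (A.6), its means under the two models differ by at least $cL^{20}\delta_j$. Its standard deviation is at most $CL^2\delta_j$ under both. Comparing $Q$ with the midpoint of the two means gives a test whose error probabilities are $O(L^{-36})$. ∎
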